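\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Adaptive Randomized\\
Extended Bregman-Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive randomized averaging block extended Bregman-Kaczmarz (aRABEBK) method of
Dong, Xiao, Yin and Yin minimizes a strongly convex regularizer over the best fits to a
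possibly inconsistent linear system. We give a short, self-contained proof of its
expected linear convergence. Each update subtracts from the dual variable a fixed multiple
of an orthogonal projection onto a line. In this form the adaptive relaxation parameters
drop out of the analysis, and one inequality covers both sequences of iterates. We obtain
the original contraction factors under the original hypotheses. The constant that couples
the two sequences no longer blows up when a row block is nearly rank deficient, and an
incorrect prefactor in the original statement is replaced by its sharp value.
\end{abstract}

\section{Introduction}
Given a nonzero matrix $A\in\R^{m\times n}$ and data $b\in\R^m$, we study the combined
optimization problem
\begin{equation}\label{eq:main}
 \min_{x\in\R^n} f(x)\quad\text{s.t.}\quad Ax=\hat y,
 \qquad\text{where}\quad \hat y=\arg\min_{y\in\ran(A)} g^*(b-y).
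\end{equation}
Throughout, $f:\R^n\to\R$ is $\mu_f$-strongly convex, and the misfit $g^*$ is the
conjugate of a $\mu_g$-strongly convex function $g:\R^m\to\R$ with $L_g$-Lipschitz
gradient.

Two standard instances have $g=\frac12\|\cdot\|_2^2$. The choice
$f=\lambda\|\cdot\|_1+\frac12\|\cdot\|_2^2$ gives the sparse least-squares problem, and
$f=\frac12\|\cdot\|_2^2$ gives the minimum-norm least-squares problem.

\subsection{Background and related work}
Strohmer and Vershynin \cite{SV} proved that the Kaczmarz method with random row selection
converges linearly in expectation on consistent systems. Zouzias and Freris \cite{ZF}
treated inconsistent systems by adding a second sequence that corrects the right-hand
side. Sch\"opfer, Lorenz, Tondji and Winkler \cite{SLTW} combined this idea with the
randomized sparse Kaczmarz method \cite{SL} to solve \eqref{eq:main}, and proved the global
error bound on which linear rates for this problem rest. Averaging block versions with
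constant relaxation are studied in \cite{DSS,DXYY0}.

For a block $N$ with residual $r$, the adaptive stepsize is a multiple of
$\|r\|_2^2/\|N^\top r\|_2^2$. For consistent systems it appears in the work of Lorenz,
Sch\"opfer and Wenger \cite{LSW}, together with its interpretation through a separating
hyperplane, and in that of Necoara \cite{Nec}. Its use in the primary update of an extended
Bregman method was left open in \cite[Remark~4.3]{SLTW}, for lack of an upper bound on the
stepsize. The minimum-norm least-squares case was studied by Wu, Liu, Wang and Zuo
\cite{WLWZ}, who split the error orthogonally with a rank-one projector, and by Zeng, Han, Su
and Xie \cite{ZHSX}. Both papers use the fact that the corrected system is consistent at
every iteration.

Dong, Xiao, Yin and Yin \cite{DXYY} introduced the aRABEBK method for the general problem
\eqref{eq:main}. Their main result \cite[Theorem~4.3]{DXYY} is its expected linear
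convergence, and theirs is the only proof in this generality that we know of. It analyzes
the auxiliary sequence through a dual problem, expands the Bregman distance a second time
for the primary sequence, bounds the stepsize from above and below, and quotes the error
bound from \cite{SLTW}. The constants in \cite{DXYY,WLWZ,ZHSX} all involve the reciprocal of
the smallest nonzero singular value of a row block.

\subsection{Main contributions}
We combine two known observations from the works above: the adaptive step is a projection,
and the corrected system has a solution $u$. The error of the auxiliary sequence can then be
regarded as a displacement of the point $u$ at which the step aims. This displacement is
paired with the projected vector itself, so no upper bound on the stepsize is needed.
\begin{enumerate}
\item We derive both convergence theorems of \cite{DXYY}, in a few lines each, from one
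inequality (Proposition~\ref{prop:step}). No dual problem is used. The error bound is proved
as well, so that only textbook facts about conjugate functions are quoted.
\item The same inequality gives a coupling constant that can be bounded without the smallest
singular values of the blocks.
\item A prefactor and a parameter range in the printed statement of
\cite[Theorem~4.3]{DXYY} are incorrect. We prove the corrected statement and show that the
printed one fails (Remark~\ref{rem:compare} and Section~\ref{sec:sharp}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and proves three standard inequalities.
Section~\ref{sec:method} recalls the method, rewrites it with projections and estimates one
step. Section~\ref{sec:conv} proves the convergence theorems. Section~\ref{sec:ex} examines
the constants on two examples, and Section~\ref{sec:concl} concludes.

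\section{Preliminaries}\label{sec:prelim}
From now on $\|\cdot\|$ is the Euclidean norm. For a matrix $M\ne0$ we write $\ran(M)$ for
its range, $\|M\|_F$ for its Frobenius norm, $M^\dagger$ for its pseudoinverse, and
$\sigma_{\max}(M)$, $\sigma_{\min}(M)$ for its extreme nonzero singular values. If $M$ is
partitioned into row blocks $M_i$, we put
\begin{equation}\label{eq:beta}
\begin{gathered}
 \beta_{\max}=\max_{M_i\neq0}\frac{\sigma_{\max}^2(M_i)}{\|M_i\|_F^2},\qquad
 \beta_{\min}=\min_{M_i\neq0}\frac{\sigma_{\min}^2(M_i)}{\|M_i\|_F^2},\\
 \nu=\max\bigl\{\beta_{\min}\|M\|_F^2,\ \sigma_{\min}^2(M)\bigr\}.
\end{gathered}
\end{equation}
A \emph{random block} $N$ of $M$ is obtained by choosing $M_i$ with probability
$\|M_i\|_F^2/\|M\|_F^2$. Since $\sum_i\|M_iv\|^2=\|Mv\|^2$, every fixed vector $v$ satisfies
\begin{equation}\label{eq:avg}
 \E\frac{\|Nv\|^2}{\sigma_{\max}^2(N)}\ge\frac{\|Mv\|^2}{\beta_{\max}\|M\|_F^2},
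 \qquad
 \E\frac{\|Nv\|^2}{\sigma_{\min}^2(N)}\le\frac{\|Mv\|^2}{\beta_{\min}\|M\|_F^2}.
\end{equation}

\begin{definition}[Bregman distance]
For a finite convex function $\phi$ and a subgradient $x^*\in\partial\phi(x)$, let
\[
 D_\phi^{x^*}(x,w)=\phi(w)-\phi(x)-\langle x^*,w-x\rangle .
\]
We call $\phi$ \emph{$\mu$-strongly convex}, where $\mu>0$, if
$D_\phi^{x^*}(x,w)\ge\frac\mu2\|w-x\|^2$ for all $x$, $w$ and $x^*\in\partial\phi(x)$.
\end{definition}

We quote the following facts \cite[Propositions~11.3 and~12.60]{RW}. The conjugate $\phi^*$
of a strongly convex $\phi$ is finite and differentiable, and $x=\nabla\phi^*(x^*)$ if and
only if $x^*\in\partial\phi(x)$. If $\phi$ has a Lipschitz gradient, then $\phi^*$ is
strongly convex. In particular, $\hat y$ and the solution $\hat x$ of \eqref{eq:main} exist
and are unique. The optimality condition for $\hat y$ reads
\begin{equation}\label{eq:zhat}
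 A^\top\hat z=0,\qquad\text{where}\quad \hat z:=\nabla g^*(b-\hat y).
\end{equation}

\begin{lemma}
\begin{enumerate}
\item[(a)] If $\phi$ is $\mu$-strongly convex, $x^*\in\partial\phi(x)$ and
$x^*+s\in\partial\phi(x_+)$, then for all $w$
\begin{equation}\label{eq:descent}
 D_\phi^{x^*+s}(x_+,w)\le D_\phi^{x^*}(x,w)+\langle s,x-w\rangle+\frac{\|s\|^2}{2\mu}.
\end{equation}
\item[(b)] If $z^*=\nabla g(z)$, then
\begin{equation}\label{eq:coco}
 \|z^*-(b-\hat y)\|^2\le 2L_g\,D_g^{z^*}(z,\hat z).
\end{equation}
\item[(c)] If $M\neq 0$, $p\in\ran(M^\top)$ and $\zeta>0$, then for all $v$
\begin{equation}\label{eq:range}
 \langle p,v\rangle\le\zeta\|p\|^2+\frac{\|Mv\|^2}{4\zeta\sigma_{\min}^2(M)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By definition, the left side equals
$D_\phi^{x^*}(x,w)+\langle s,x-w\rangle+\langle s,x_+-x\rangle-D_\phi^{x^*}(x,x_+)$.
The last two terms contribute at most
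$\|s\|\|x_+-x\|-\frac\mu2\|x_+-x\|^2\le\|s\|^2/(2\mu)$.

(b) The function $D_g^{z^*}(z,\cdot)$ has an $L_g$-Lipschitz gradient, equal to
$b-\hat y-z^*$ at $\hat z$. A gradient step from $\hat z$ with stepsize $1/L_g$ lowers it by
at least $\|b-\hat y-z^*\|^2/(2L_g)$, and it remains nonnegative.

(c) Write $p=M^\top a$ with $\|a\|\le\|p\|/\sigma_{\min}(M)$. Then
$\langle p,v\rangle=\langle a,Mv\rangle\le\|p\|\|Mv\|/\sigma_{\min}(M)$, and Young's
inequality applies.
\end{proof}

\section{The Method}\label{sec:method}

\subsection{Review of the aRABEBK method}
Fix a partition of the rows of $A$, a partition of its columns, and parameters
\[
 0<\delta_z<2\mu_g,\qquad 0<\delta_x<2\mu_f .
\]
The quantities \eqref{eq:beta} carry the superscript $\cI$ for $M=A$ and $\cJ$ for
$M=A^\top$. The method \cite[Algorithm~1]{DXYY} starts from $z_0^*=b$ and $x_0^*=0$, and
always sets $z_k=\nabla g^*(z_k^*)$ and $x_k=\nabla f^*(x_k^*)$. Iteration $k$ draws a column
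block $\cJ$ with probability $\|A_{:,\cJ}\|_F^2/\|A\|_F^2$ and then a row block $\cI$ with
probability $\|A_{\cI,:}\|_F^2/\|A\|_F^2$, all draws being independent. It computes
\begin{equation}\label{eq:alg}
\begin{aligned}
 z_{k+1}^*&=z_k^*-\delta_z\frac{\|r_z\|^2}{\|A_{:,\cJ}\,r_z\|^2}\,A_{:,\cJ}\,r_z,
 & r_z&=(A_{:,\cJ})^\top z_k,\\
 x_{k+1}^*&=x_k^*-\delta_x\frac{\|r_x\|^2}{\|(A_{\cI,:})^\top r_x\|^2}\,(A_{\cI,:})^\top r_x,
 \qquad & r_x&=(Ax_k-b+z_{k+1}^*)_{\cI}.
\end{aligned}
\end{equation}
An update with zero residual leaves its variable unchanged. By induction,
\begin{equation}\label{eq:inv}
 z_k^*\in b+\ran(A),\qquad x_k^*\in\ran(A^\top).
\end{equation}
Each iterate takes finitely many values, so all expectations below are finite.

\subsection{The adaptive step as a projection}
For a matrix $N\ne0$ and a vector $v$, let $p_N(v)$ be the orthogonal projection of $v$ onto
the span of $N^\top Nv$. Since $\langle N^\top Nv,v\rangle=\|Nv\|^2$, this span is trivial
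exactly when $Nv=0$, and otherwise
\[
 p_N(v)=\frac{\|Nv\|^2}{\|N^\top Nv\|^2}\,N^\top Nv .
\]
In both cases $p=p_N(v)$ satisfies
\begin{equation}\label{eq:proj}
 \langle p,v\rangle=\|p\|^2,\qquad \|p\|\ge\frac{\|Nv\|}{\sigma_{\max}(N)},\qquad
 p\in\ran(N^\top).
\end{equation}

By \eqref{eq:inv}, the point $u_k:=A^\dagger(b-z_{k+1}^*)$ solves $Au_k=b-z_{k+1}^*$. Hence
$r_x=A_{\cI,:}(x_k-u_k)$. By \eqref{eq:zhat}, also $r_z=(A_{:,\cJ})^\top(z_k-\hat z)$. Thus
\eqref{eq:alg} is well defined, and it can be written as
\begin{equation}\label{eq:projform}
 z_{k+1}^*=z_k^*-\delta_z\,p_{(A_{:,\cJ})^\top}(z_k-\hat z),\qquad
 x_{k+1}^*=x_k^*-\delta_x\,p_{A_{\cI,:}}(x_k-u_k).
\end{equation}
These are two instances of one step, aimed at $\hat z$ and at $u_k$ respectively. The next
proposition measures the progress towards a point $w$ of a step aimed at a point $u$.

\begin{proposition}[One step]\label{prop:step}
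Let $\phi$ be $\mu$-strongly convex, let $0<\delta<2\mu$, and let
$0<\zeta<\eta:=1-\delta/(2\mu)$. Fix points $x,u,w$ and $x^*\in\partial\phi(x)$. For a random
block $N$ of $M$, put $x_+^*=x^*-\delta\,p_N(x-u)$ and $x_+=\nabla\phi^*(x_+^*)$. Then
\[
 \E D_\phi^{x_+^*}(x_+,w)\le D_\phi^{x^*}(x,w)
 -\frac{\delta(\eta-\zeta)}{\beta_{\max}\|M\|_F^2}\|M(x-u)\|^2
 +\frac{\delta}{4\zeta\nu}\|M(w-u)\|^2 .
\]
\end{proposition}

\begin{proof}
Let $p=p_N(x-u)$. Since $\langle p,x-u\rangle=\|p\|^2$, inequality \eqref{eq:descent} with
$s=-\delta p$ reads
\[
 D_\phi^{x_+^*}(x_+,w)\le D_\phi^{x^*}(x,w)-\delta(\eta-\zeta)\|p\|^2
 +\delta\bigl[\langle p,w-u\rangle-\zeta\|p\|^2\bigr].
\]
By \eqref{eq:proj}, we have $\|p\|^2\ge\|N(x-u)\|^2/\sigma_{\max}^2(N)$ and
$p\in\ran(N^\top)\subseteq\ran(M^\top)$. So \eqref{eq:range} bounds the bracket by
\[
 \frac1{4\zeta}\min\left\{\frac{\|N(w-u)\|^2}{\sigma_{\min}^2(N)},\
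 \frac{\|M(w-u)\|^2}{\sigma_{\min}^2(M)}\right\}.
\]
Take expectations and use \eqref{eq:avg}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
The three theorems of this section are numbered like their counterparts in \cite{DXYY}. We
first state the hypotheses on $f$, which are those of \cite{DXYY,SLTW}.

\begin{definition}\label{def:reg}
We say that $f$ satisfies the \emph{regularity conditions} if there are $c,L,\kappa>0$ and
$\rho_1,\rho_2\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] \emph{Calmness:} $\dist(x^*,\partial f(\hat x))\le L\|x-\hat x\|$ whenever
$x^*\in\partial f(x)$ and $\|x-\hat x\|\le c$.
\item[(ii)] \emph{Linear regularity:} the closed set $C=\partial f(\hat x)\cap\ran(A^\top)$
is nonempty, and
$\dist(v,C)\le\kappa\bigl(\dist(v,\partial f(\hat x))+\dist(v,\ran(A^\top))\bigr)$ for all
$v\in\R^n$.
\item[(iii)] \emph{Linear growth:} $\|x^*\|\le\rho_1\|x\|+\rho_2$ whenever
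$x^*\in\partial f(x)$.
\end{enumerate}
\end{definition}

The rates are expressed through the error bounds of \cite[Theorem~3.9]{SLTW}. We include a
proof, which condenses the one given there.

\begin{theorem}\label{thm:eb}
There is $\theta>0$ such that
\begin{equation}\label{eq:ebz}
 \theta\,D_g^{z^*}(z,\hat z)\le\|A^\top z\|^2
 \qquad\text{whenever } z^*=\nabla g(z)\in b+\ran(A).
\end{equation}
If $f$ satisfies the regularity conditions, there is $\gamma>0$ such that
\begin{equation}\label{eq:ebx}
 \gamma\,D_f^{x^*}(x,\hat x)\le\|Ax-\hat y\|^2
 \qquad\text{whenever } x^*\in\partial f(x)\cap\ran(A^\top).
\end{equation}
\end{theorem}

\begin{proof}
Let $\phi$ be $\mu$-strongly convex, $x^*\in\partial\phi(x)$ and $w^*\in\partial\phi(w)$.
Suppose that $x^*-w^*\in\ran(M^\top)$ and $\|x^*-w^*\|\le K\|x-w\|$, where $K>0$. Strong
convexity at $w$ and \eqref{eq:range} with $\zeta=\mu/(2K^2)$ give
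\begin{equation}\label{eq:ebgen}
 D_\phi^{x^*}(x,w)\le\langle x^*-w^*,x-w\rangle-\frac\mu2\|x-w\|^2
 \le\frac{K^2}{2\mu\sigma_{\min}^2(M)}\|M(x-w)\|^2 .
\end{equation}
The choice $\phi=g$, $M=A^\top$, $w=\hat z$, $w^*=b-\hat y$, $K=L_g$ proves \eqref{eq:ebz}.

For $f$, the inequality in (i) holds for all $x$ once $L$ is enlarged. Indeed, if
$\|x-\hat x\|>c$, then (iii) gives
\[
 \dist(x^*,\partial f(\hat x))\le\rho_1\bigl(\|x\|+\|\hat x\|\bigr)+2\rho_2
 \le\Bigl(\rho_1+\frac{2(\rho_1\|\hat x\|+\rho_2)}{c}\Bigr)\|x-\hat x\| .
\]
By (ii), every $x^*\in\partial f(x)\cap\ran(A^\top)$ therefore lies within
$\kappa L\|x-\hat x\|$ of some $w^*\in C$. Now \eqref{eq:ebgen} with $\phi=f$, $M=A$,
$w=\hat x$, $K=\kappa L$ proves \eqref{eq:ebx}.
\end{proof}

Below, $\theta$ and $\gamma$ are \emph{any} positive constants for which \eqref{eq:ebz} and
\eqref{eq:ebx} hold, and
\[
 Z_k=D_g^{z_k^*}(z_k,\hat z),\qquad X_k=D_f^{x_k^*}(x_k,\hat x).
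\]
By \eqref{eq:inv}, the error bounds apply to all iterates. We treat the auxiliary sequence
first.

\begin{theorem}\label{thm:z}
For all $k\ge0$,
\begin{equation}\label{eq:z}
 \E\|z_k^*-(b-\hat y)\|^2\le 2L_g\,q^kZ_0,\qquad\text{where}\quad
 q=1-\frac{\delta_z(2\mu_g-\delta_z)\,\theta}{2\mu_g\beta_{\max}^{\cJ}\|A\|_F^2}.
\end{equation}
\end{theorem}

\begin{proof}
Condition on the draws before iteration $k$, and apply Proposition~\ref{prop:step} to the
first update in \eqref{eq:projform}, with $\phi=g$, $M=A^\top$ and $u=w=\hat z$. The last
term vanishes. Letting $\zeta\downarrow0$ and using \eqref{eq:ebz}, we get
$\E Z_{k+1}\le q\,\E Z_k$. Hence $\E Z_k\le q^kZ_0$; if $q<0$, this holds because the
recursion forces every $\E Z_k$ to vanish. Now apply \eqref{eq:coco}.
\end{proof}

The main theorem concerns the primary sequence.

\begin{theorem}\label{thm:x}
Let $f$ satisfy the regularity conditions. For $0<\zeta<1-\delta_x/(2\mu_f)$ and
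$\varepsilon>1$, define the positive constants
\[
 c_1=\frac{\delta_x\bigl(2\mu_f(1-\zeta)-\delta_x\bigr)(1-1/\varepsilon)}
          {2\mu_f\beta_{\max}^{\cI}\|A\|_F^2},\qquad
 c_2=\frac{\delta_x}{4\zeta\nu^{\cI}}+\varepsilon c_1 .
\]
Then, for all $k\ge0$,
\begin{equation}\label{eq:x}
 \E X_{k+1}\le(1-c_1\gamma)\,\E X_k+c_2\cdot 2L_g\,q^{k+1}Z_0 .
\end{equation}
Consequently $x_k$ converges linearly in expectation to $\hat x$: with
$\rho=\max\{1-c_1\gamma,\,q,\,0\}<1$,
\begin{equation}\label{eq:rate}
 \frac{\mu_f}{2}\,\E\|x_k-\hat x\|^2\le\E X_k\le\rho^k\bigl(X_0+2kc_2L_gZ_0\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Condition on all draws that precede the row block of iteration $k$, and write $\E_k$ for the
conditional expectation. This fixes $x_k^*$, $u_k$ and the vectors
\[
 r=Ax_k-\hat y,\qquad e=A(\hat x-u_k)=z_{k+1}^*-(b-\hat y).
\]
We have
\[
 \|A(x_k-u_k)\|^2=\|r+e\|^2\ge(1-1/\varepsilon)\bigl(\|r\|^2-\varepsilon\|e\|^2\bigr),
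\]
since the two sides of the inequality differ by $\|r+\varepsilon e\|^2/\varepsilon$.
Proposition~\ref{prop:step} with $\phi=f$, $M=A$, $u=u_k$, $w=\hat x$, followed by
\eqref{eq:ebx}, therefore gives
\[
 \E_kX_{k+1}\le X_k-c_1\|r\|^2+c_2\|e\|^2\le(1-c_1\gamma)X_k+c_2\|e\|^2 .
\]
Taking expectations and using \eqref{eq:z} proves \eqref{eq:x}. Induction on $k$ and strong
convexity give \eqref{eq:rate}.
\end{proof}

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
The constants $\theta,\gamma$ are called $\theta(\hat z),\gamma(\hat x)$ in \cite{DXYY}.
There $Z_0$ appears as the Bregman distance of $h=g-\langle b,\cdot\rangle$ between $z_0$ and
the minimizer of $h$ on $\{z:A^\top z=0\}$. This is the same number: the minimizer is
$\hat z$, because $\nabla h(\hat z)=-\hat y\in\ran(A)$, and linear terms do not affect
Bregman distances. The factors $q$ and $1-c_1\gamma$ are exactly those of \cite{DXYY}. The
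statements differ in three respects.
\begin{enumerate}
\item The constant $c_2$ of \cite{DXYY} has $\beta_{\min}^{\cI}\|A\|_F^2$ in place of
$\nu^{\cI}$. It is at least as large as ours, so \eqref{eq:x} holds with it too.
\item The prefactor $2L_g$ in \eqref{eq:z} and \eqref{eq:x} is printed in \cite{DXYY} as
$2L_g/\mu_g$. A square is lost there when the Lipschitz condition is applied, and the argument
actually yields $2L_g^2/\mu_g$. Since $L_g\ge\mu_g$, our bounds imply the bounds with that
factor. They also imply the printed bounds when $\mu_g\le1$, which includes the
least-squares misfit. For $\mu_g>1$ the printed bounds can fail; see
Section~\ref{sec:sharp}.
\item The statement in \cite{DXYY} admits all $\zeta,\varepsilon>0$, while asserting that
$c_1$ and $c_2$ are positive. Outside our range, $c_1>0$ occurs only when
$\zeta>1-\delta_x/(2\mu_f)$ and $\varepsilon<1$. That region cannot be included: for such a
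$\zeta$, as $\varepsilon\downarrow0$ we have $c_1\to\infty$ with $c_2$ bounded, so the right
side of \eqref{eq:x} at $k=0$ becomes negative whenever $X_0>0$. Our range contains the
regime of small $\zeta$ and large $\varepsilon$ from which \cite{DXYY} reads off its rate.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:ex}
The following exact computations concern the constants only and are not used in the proofs.

\subsection{The prefactor}\label{sec:sharp}
Let $m=n=1$, $A=b=1$, $f(x)=x^2/2$ and $g(z)=\tau z^2/2$ with $\tau>1$, and take
$\delta_x=\delta_z=1$. Then $\mu_g=L_g=\tau$, $\hat x=\hat y=1$ and $\hat z=0$. The error
bounds hold with $\theta=2/\tau$ and $\gamma=2$, and
\[
 z_k^*=(1-1/\tau)^k,\qquad x_k=1-z_k^*,\qquad q=(1-1/\tau)^2,\qquad Z_0=\frac1{2\tau}.
\]
Thus \eqref{eq:z} is an equality for every $k$, and its factor $2L_g$ cannot be lowered.
With $2L_g/\mu_g$ in place of $2L_g$, inequality \eqref{eq:x} at $k=0$ would read
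\[
 \tfrac12(1-1/\tau)^2\le\tfrac12-c_1+c_2q/\tau .
\]
Here $c_1$ and $c_2$ agree with the constants of \cite{DXYY} and do not depend on $\tau$. So
for every admissible pair $\zeta,\varepsilon$ this inequality fails once $\tau$ is large.

\subsection{A nearly rank-deficient block}
Let $A$ have the rows $(1,0)$, $(1,t)$ and $(0,1)$, where $t>0$, and let the row blocks be
$\{1,2\}$ and $\{3\}$. The first block is invertible and its smallest singular value is at
most $t$, so $\beta_{\min}^{\cI}\|A\|_F^2\to0$ as $t\to0$. For fixed $\delta_x$, $\zeta$ and
$\varepsilon$, the constant $c_2$ of \cite{DXYY} therefore tends to infinity. On the other
hand, $A^\top A\succeq I$, so $\nu^{\cI}\ge1$ and the constant $c_2$ of
Theorem~\ref{thm:x} stays bounded.

\section{Conclusion}\label{sec:concl}
Both updates of the aRABEBK method are relaxed projection steps aimed at a solution of a
consistent linear system. The three properties \eqref{eq:proj} are all that the analysis
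needs to know about the adaptive rule. They give a single one-step inequality, and the two
convergence theorems follow from its cases $u=w=\hat z$ and $(u,w)=(u_k,\hat x)$.

\end{document}
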